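# Estimating the Pooled Mean in Nonparametric Transfer Learning with and without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage transfer learning starts by dropping the group labels and regressing on the pooled sample, in order to estimate the average of the group regression functions. This paper asks how accurately that average can be estimated, and whether dropping the labels loses anything. We consider $n$ observations from $L$ equally likely groups, each following a hierarchical composition model with $p$-smooth components of $K$ variables. For ambient dimension $d\ge2K$, we determine the minimax rates with and without labels for every $L\le n$, up to logarithmic factors. When $2p>K$, the rate without labels deteriorates polynomially in $L$ until it reaches a limit that depends on $d$. With labels, the single-group rate $n^{-2p/(2p+K)}$ survives for polynomially many groups and is followed by a regime with a new exponent. Hence every pooled regression estimator is polynomially suboptimal for the pooled mean over a wide range of $L$, even when all groups have the same covariate distribution.

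## 1. Introduction

Pretraining fits one model to data from many sources and then adapts it to each source. Ren et al. (2026) analyze a two-stage version of this practice. Their first stage estimates the overall mean by least squares on the pooled sample, and their second stage fits an offset for each group. They allow the number of groups to grow, and they obtain dimension-free rates for deep ReLU networks by assuming that the overall mean and the offsets follow hierarchical composition models.

Their first stage leaves two points unexamined. The structural assumption is placed on an average of many functions, and the group labels are observed but not used. Neither point matters when the group functions lie in a convex class such as a Hölder ball. The average then lies in the same class, pooling attains the single-group rate, and labels cannot improve on it. Composition models, however, are not convex.

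To study this, we observe independent copies $\{(x_i,y_i,z_i)\}_{i=1}^n$ of $(X,Y,Z)$, with $X\in[0,1]^d$ and $Z\in\{1,\dots,L\}$, satisfying
$$
y_i=g_{z_i}(x_i)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid x_i,z_i)=0. \tag{1}
$$
The groups are equally likely and $Z$ is independent of $X$, so a group has $m:=n/L$ observations on average. The target is the pooled mean
$$
\bar f(x):=\mathbb E(Y\mid X=x)=\frac1L\sum_{\ell=1}^L g_\ell(x). \tag{2}
$$
We ask: *if every group is compositional, how well can $\bar f$ be estimated, and do the labels help?*

This paper makes two contributions.

**A General Estimator that Uses Labels.** Theorem 3.2 bounds the risk of an estimator of $\bar f$ when each group function is close to a sum of unknown subspaces. The dimension of a subspace is charged only to the full sample size $n$. The group size $m$ enters through a term involving the number of candidate subspaces. No group needs to be estimated accurately.

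**Minimax Rates for Composition Models.** For $2p>K$, Theorems 3.4 and 3.5 show that, up to logarithmic factors, the minimax squared error without labels is
$$
\min\Big\{L^{\frac{2p-K}{2p+K}}\,n^{-\frac{2p}{2p+K}},\ \ n^{-\frac{2p+d-K}{2p+2d-K}}\Big\},
$$
while with labels it is
$$
\min\Big\{\,n^{-\frac{2p}{2p+K}}\vee n^{-\frac12}\,m^{-\frac{p(2p-K)}{2(2p^2+K)}},\ \ n^{-\frac{2p+d-K}{2p+2d-K}}\Big\}.
$$
The second rate and its separation from the first are our main result. For $2p\le K$, both rates equal the single-group rate.

### 1.1. Related Literature

**Transfer Learning and Repeated Measurements.** The closest work is Ren et al. (2026), which gives upper bounds under an assumption on $\bar f$ itself. Xu et al. (2026) allow a growing number of sources under covariate shift, with one common compositional regression function. Estimating $\bar f$ also resembles estimating the mean of discretely observed curves. Cai and Yuan (2011) and Horiguchi et al. (2023) treat that problem over Sobolev classes, and Li (2026) assumes that the target itself is compositional. We are not aware of an earlier minimax rate for the average of compositional groups, or of a polynomial gain from labels in estimating it.

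**Deep Networks and Convex Hulls.** Rates for a single composition model are due to Schmidt-Hieber (2020) and Kohler and Langer (2021). General entropy bounds for convex hulls (Carl et al., 1999) give a rate of about $n^{-1/2}$ for $\bar f$ when $2p>K$. They also explain why averaging is harmless when $2p<K$, a phenomenon that Jacot (2025) proves for circuit complexity. Sharper results exist for hulls of ridge functions (Siegel and Xu, 2024; Yang and Zhou, 2023). The rate $n^{-(d+3)/(2d+3)}$ for the ReLU variation ball is our limiting rate evaluated formally at $(p,K)=(2,1)$. Our use of many nearly orthogonal directions comes from that literature, which does not consider labels.

**Proof Techniques.** Our estimator is of minimum-distance type (Yatracos, 1985). Its analysis uses an energy-increment argument in the manner of Frieze and Kannan (1999). The lower bound combines Ingster's second-moment method (Ingster and Suslina, 2003) with the Gaussian rate–distortion bound.

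### 1.2. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L_2([0,1]^d)$, and $\Pi_S$ for the orthogonal projection onto $S$. The truncation of $f$ to $[-\tau,\tau]$ is $[f]_\tau$. A dyadic number is an element of $\{1,2,4,\dots\}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on the class parameters $(p,K,d,l,B)$, never on $n$ or $L$.

### 1.3. Outline

Section 2 defines the estimator and the function class. Section 3.1 gives the general risk bound, and Section 3.2 gives the minimax rates. Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology

Suppose that $g_1,\dots,g_L$ belong to a compact class $\mathcal G\subset\mathcal L_2$ of functions bounded by $B$. For an array $t=(t_1,\dots,t_L)$ of test functions, let
$$
U_n(t):=\frac1n\sum_{i=1}^n y_i\,t_{z_i}(x_i),\qquad U_g(t):=\frac1L\sum_{\ell=1}^L\langle g_\ell,t_\ell\rangle .
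$$
Under a uniform design, $U_n(t)$ is unbiased for $U_g(t)$. We look for an array of functions that reproduces these statistics over two kinds of tests.

The tests are built from finite families $\mathcal S_j$ of finite-dimensional subspaces of $\mathcal L_2$. The index $j$ ranges over a disjoint union $\mathcal J=\mathcal J_1\cup\mathcal J_2$. Fix numbers
$$
D_j\ge\max_{S\in\mathcal S_j}\dim S,\qquad H_j\ge\log(2n|\mathcal J||\mathcal S_j|),
$$
and give each member of $\mathcal S_j$ the *cost* $\kappa_j:=D_j+H_j$. Let $\mathcal V(Q)$ be the collection of sums of members whose total cost is at most $Q$. Fix a budget $Q\ge\log n$ and a radius $\delta>0$.

- **Pooled tests.** $\mathcal T_0$ consists of the arrays $t_1=\dots=t_L=[v]_{2B}$, where $v\in V\in\mathcal V(2Q)$ and $\|v\|\le\delta$.
- **Group tests.** For $j\in\mathcal J_1$, put $\sigma_j:=\delta\sqrt{\kappa_j/Q}$ and $\tau_j:=\sigma_j\sqrt{m/H_j}$. Then $\mathcal T_j$ consists of the arrays $t_\ell=[\Pi_{S_\ell}v]_{\tau_j}$, where $S_1,\dots,S_L\in\mathcal S_j$, $\|v\|\le\delta$ and $\max_\ell\|\Pi_{S_\ell}v\|\le\sigma_j$.

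A group test projects one common function $v$ onto a different subspace in each group. Define
$$
\delta_0:=\sqrt{Q/n},\qquad \delta_j:=\sqrt{D_j/n}+\sqrt{\kappa_jH_j/(mQ)}\quad(j\in\mathcal J_1).
$$
For a large constant $C_1=C_1(B)$, choose measurably any $\hat g\in\mathcal G^L$ such that
$$
|U_n(t)-U_{\hat g}(t)|\le C_1\delta\,\delta_j\qquad\text{for all }t\in\mathcal T_j,\ j\in\{0\}\cup\mathcal J_1. \tag{3}
$$
The estimator is $\hat f:=L^{-1}\sum_\ell\hat g_\ell$, with $\hat f:=0$ if (3) has no solution. When $\mathcal J_1$ is empty, it does not use the labels.

### 2.1. Background on Hierarchical Composition Models

Write $p=q+s$ with $q$ an integer and $s\in(0,1]$. A *node* is a function $\psi:\mathbb R^K\to\mathbb R$ whose partial derivatives of order at most $q$ are bounded by $B$, and whose derivatives of order $q$ are $s$-Hölder with constant $B$. Let $\mathcal H_0$ be the set of coordinate functions on $[0,1]^d$, and let
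$$
\mathcal H_j:=\{\psi(h_1,\dots,h_K):\ \psi\text{ a node},\ h_1,\dots,h_K\in\mathcal H_{j-1}\}.
$$
We write $\mathcal H:=\mathcal H_l$. This is the class of Kohler and Langer (2021) with the single pair $(p,K)$.

## 3. Theory

We work in the following model.

**Assumption 3.1.** In (1), $X$ is uniform on $[0,1]^d$, $Z$ is uniform on $\{1,\dots,L\}$ and independent of $X$, $|Y|\le B$, and $1\le L\le n$.

### 3.1. General Result

**Theorem 3.2.** *Let Assumption 3.1 hold. Suppose there are numbers $b_0$ and $(b_j)_{j\in\mathcal J_2}$ with the following property. For any $g,g'\in\mathcal G^L$ there are $V_0\in\mathcal V(Q)$ and $S_{\ell j}\in\mathcal S_j$ such that each $\Delta_\ell:=g_\ell-g'_\ell$ can be written as*
$$
\Delta_\ell=v_\ell+\sum_{j\in\mathcal J_1}\Pi_{S_{\ell j}}\Delta_\ell+\sum_{j\in\mathcal J_2}r_{\ell j}+e_\ell, \tag{4}
$$
*where $v_\ell\in V_0$, $r_{\ell j}\in S_{\ell j}$, $\|r_{\ell j}\|\le b_j$ and $\|e_\ell\|\le b_0$. Take*
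$$
\delta:=\delta_0+\sum_{j\in\mathcal J_1}\delta_j+\sum_{j\in\mathcal J_2}b_j\sqrt{\kappa_j/Q}+b_0 .
$$
*Then $\mathbb E\|\hat f-\bar f\|^2\le C\delta^2$, where $C$ depends only on $B$.*

**Remark 3.3.** Suppose every difference of two members of $\mathcal G$ lies in a subspace from a single family, with $H\le D$. Optimizing $Q$ gives a risk of order $D/n+\sqrt{DH/(mn)}$. In comparison, the usual bound for estimating a single group is $D/m$.

### 3.2. Minimax Rates for Hierarchical Composition Models

Throughout this subsection, assume
$$
K\ge2,\qquad 2p>K,\qquad d\ge2K,\qquad l\ge\lceil\log_2d\rceil+2,\qquad B\ge B_0(p,K,d).
$$
The conditions on $l$ and $B$ ensure that the model can form linear combinations of the coordinates.

Let $R_{\rm lab}$ be the minimax value of $\mathbb E\|\hat f-\bar f\|^2$ over all distributions satisfying Assumption 3.1 with $g_1,\dots,g_L\in\mathcal H$. Let $R_{\rm pool}$ be the same quantity when $\hat f$ may use only the pairs $(x_i,y_i)$.

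All the rates are values of the decreasing function
$$
\Gamma(\lambda):=n^{-1/2}\lambda^{K/2-p}
$$
at one of four resolutions:
$$
\lambda_1:=n^{\frac1{2p+K}},\qquad \lambda_{\rm amb}:=n^{\frac1{2p+2d-K}},\qquad \lambda_{\rm pool}:=\Big(\frac n{L^2}\Big)^{\frac1{2p+K}},\qquad \lambda_{\rm lab}:=\lambda_1\wedge m^{\frac1{2p+K/p}} .
$$
Here $\Gamma(\lambda_1)=n^{-2p/(2p+K)}$ is the single-group rate, and $\lambda_{\rm pool}\le\lambda_{\rm lab}$. We begin with the upper bounds.

**Theorem 3.4.** *For all sufficiently large $n$ and all $L\le n$,*
$$
R_{\rm pool}\le C\,\Gamma(\lambda_{\rm pool}\vee\lambda_{\rm amb})\log n,\qquad R_{\rm lab}\le C\,\Gamma(\lambda_{\rm lab}\vee\lambda_{\rm amb})\log^2n .
$$
*Both bounds are attained by the estimator of Section 2.*

The next theorem shows that neither can be improved beyond logarithmic factors.

**Theorem 3.5.** *For all sufficiently large $n$ and all $L\le n$,*
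$$
R_{\rm pool}\ge \frac{c\,\Gamma(\lambda_{\rm pool}\vee\lambda_{\rm amb})}{(\log n)^{4K+2}},\qquad R_{\rm lab}\ge \frac{c\,\Gamma(\lambda_{\rm lab}\vee\lambda_{\rm amb})}{(\log n)^{4K+2}} .
$$

Comparing the four resolutions gives the following thresholds.

**Corollary 3.6.** *Let $L\asymp n^\gamma$ with $\gamma\in[0,1]$. Up to logarithmic factors:*

1. *Without labels, the single-group rate is attainable if and only if $\gamma=0$.*
2. *With labels, it is attainable if and only if $\gamma\le\frac{K(p-1)}{p(2p+K)}$.*
3. *The ratio $R_{\rm pool}/R_{\rm lab}$ grows as a positive power of $n$ if and only if $0<\gamma<1-\frac{2p+K/p}{2p+2d-K}$.*

**Remark 3.7.** The first stage of Ren et al. (2026) uses only the pairs $(x_i,y_i)$. Its worst-case error is therefore at least $R_{\rm pool}$, whatever network is used. Their theorems are unaffected, since they assume that $\bar f$ is compositional. Our result shows that a growing collection of compositional groups does not supply that assumption, and that the ambient dimension can return to the rate.

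**Remark 3.8.** The exponent $K/p$ in $\lambda_{\rm lab}$ has a simple meaning. An oscillation of an outer node at frequency $\lambda$ has height $\lambda^{-p}$ and about $\lambda^K$ free coefficients. The subspace containing it depends on the inner functions, which must be known to precision $1/\lambda$. This takes about $\lambda^{K/p}$ parameters. The label of a group becomes useful once its total signal $m\lambda^{-2p}$ exceeds $\lambda^{K/p}$, which happens well before the group can estimate its own $\lambda^K$ coefficients. Table 1 gives an example.

*Table 1. Minimax rates for $p=3$, $K=2$, $d=10$, ignoring logarithmic factors.*

| Number of groups | Without labels | With labels |
|---|---|---|
| $1\le L\le n^{1/6}$ | $L^{1/2}n^{-3/4}$ | $n^{-3/4}$ |
| $n^{1/6}\le L\le n^{1/3}$ | $L^{1/2}n^{-3/4}$ | $L^{3/10}n^{-4/5}$ |
| $n^{1/3}\le L\le n^{13/18}$ | $n^{-7/12}$ | $L^{3/10}n^{-4/5}$ |
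| $n^{13/18}\le L\le n$ | $n^{-7/12}$ | $n^{-7/12}$ |

**Remark 3.9.** If instead $1\le p\le K/2$, both risks equal $n^{-2p/(2p+K)}$ up to logarithmic factors for every $L$. This is what the convex hull bounds of Section 1.1 suggest, and a short proof is given at the end of Appendix A.4.

## 4. Conclusion

We have determined the minimax rate for the pooled mean of many compositional groups, with and without labels. For rough components, averaging costs nothing and labels do not improve the exponent. For smooth components, averaging makes the target harder, and labels recover all or part of the loss over a polynomial range of $L$.

Several questions remain open. Our estimator uses the known design distribution and is not computationally efficient, so it is natural to ask whether a trained network can attain $R_{\rm lab}$. The lower bounds use binary responses and $d\ge2K$, and we have not proved them for Gaussian errors or smaller $d$. Unequal group proportions and models with several pairs $(p,K)$ are also untreated. Finally, our results concern the first-stage target, and their effect on the final group-level estimators remains to be studied.

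## References

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

Cai, T. T. and Yuan, M. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.*, 39, 2011.

Carl, B., Kyrezi, I., and Pajor, A. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 60, 1999.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2006.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

Horiguchi, A., Ma, L., and Szabó, B. T. Sampling depth trade-off in function estimation under a two-level design. arXiv:2310.02968, 2023.

Hsu, D., Kakade, S. M., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

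Jacot, A. Deep learning as a convex paradigm of computation: Minimizing circuit size with ResNets. arXiv:2511.20888, 2025.

Kohler, M. and Langer, S. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 49, 2021.

Li, K. Generalized deep regression for repeated measurements. arXiv:2609.25605, 2026.

Nikol'skii, S. M. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

Ren, J., Madrid Padilla, C. M., Chen, Y., and Madrid Padilla, O. H. Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255, 2026.

Schmidt-Hieber, J. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48, 2020.

Siegel, J. W. and Xu, J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24, 2024.

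Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

Xu, C., Xu, H., Kumar, S., and Wang, D. Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331, 2026.

Yang, Y. and Zhou, D.-X. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## Appendix A. Proofs

### A.1. Preliminaries

We use four standard facts.

**(F1) Talagrand's inequality** (Bousquet, 2002). Let $\mathcal F$ be a separable class with $|f|\le b$ and $\mathbb Pf^2\le\sigma^2$, and let $\mathsf Z=\sup_{f\in\mathcal F}|(\mathbb P_n-\mathbb P)f|$. With probability at least $1-e^{-x}$,
$$\mathsf Z\le C\big(\mathbb E\mathsf Z+\sigma\sqrt{x/n}+bx/n\big).$$

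**(F2) Jackson and Bernstein inequalities** (Nikol'skii, 1975). A periodic function with bounded $p$-Hölder norm is within $C\mu^{-p}$, uniformly, of a trigonometric polynomial of degree $\mu$. A trigonometric polynomial $u$ of degree $\mu$ satisfies $\|\nabla u\|_\infty\le C\mu\|u\|_\infty$. Consequently its $p$-Hölder norm is at most $C\mu^p\|u\|_\infty$.

**(F3) Gaussian rate–distortion bound** (Cover and Thomas, 2006). If $G\sim N(0,I_D)$ and the mutual information between $G$ and $\hat G$ is at most $I$, then $\mathbb E|\hat G-G|^2\ge De^{-2I/D}$.

**(F4) Single-group lower bound.** We have $R_{\rm pool}\ge R_{\rm lab}\ge c\,\Gamma(\lambda_1)$. To see this, let all groups equal one node evaluated at the first $K$ coordinates. The labels are then uninformative, and the bound is that of Stone (1982). Its usual hypercube proof applies to responses in $\{-1,1\}$, because means $g,g'$ bounded by $1/2$ give Kullback–Leibler divergence at most $C\|g-g'\|^2$.

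### A.2. Auxiliary Lemmas

The first lemma says that the detail of $g$ at frequency $\mu$ lies near a subspace determined by a much coarser description of $g$.

**Lemma A.1.** *For every $g\in\mathcal H$ and dyadic $\nu\le\mu$ there are a function $g^\mu$, a subspace $E^{\nu,\mu}$ and a function $w^{\nu,\mu}\in E^{\nu,\mu}$ such that:*

1. *$\|g-g^\mu\|_\infty\le C\mu^{-p}$.*
2. *$\dim E^{\nu,\mu}\le C\mu^K$ and $\|g^{2\mu}-g^\mu-w^{\nu,\mu}\|_\infty\le C\mu^{1-p}\nu^{-p}$.*
3. *Each $g$ has a code at every dyadic level $\mu$, taking at most $\exp(C\mu^K\log2\mu)$ values. It determines $g^\mu$ and the codes at lower levels. The code at level $\nu$ determines $E^{\nu,\mu}$, and the code at level $2\mu$ determines $w^{\nu,\mu}$.*

*Proof.* Fix a representation of $g$ by a $K$-ary tree of depth $l$. It consists of a tuple of nodes $\psi=(\psi_v)$ and one of finitely many assignments $\iota$ of coordinates to the leaves. Write $g=T(\psi)$, where the composition map $T$ depends on $\iota$.

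All node inputs lie in $[-B,B]^K$. After multiplying by a cutoff and periodizing, we may assume that the nodes are $4B$-periodic with $p$-Hölder norm at most $C$. Let $\mathcal P_\mu$ be the space of tuples of $4B$-periodic trigonometric polynomials of degree at most $\mu$, so that $\dim\mathcal P_\mu\le C\mu^K$.

By (F2) and a volume bound, there is a set $\mathcal N_\mu\subset\mathcal P_\mu$ with $\log|\mathcal N_\mu|\le C\mu^K\log2\mu$ that contains, for each $\psi$, some $\psi^\mu$ with $\|\psi-\psi^\mu\|_\infty\le C\mu^{-p}$. Put $u^\mu=\psi^{2\mu}-\psi^\mu$, and define
$$
g^\mu=T(\psi^\mu),\qquad E^{\nu,\mu}=DT(\psi^\nu)[\mathcal P_{2\mu}],\qquad w^{\nu,\mu}=DT(\psi^\nu)[u^\mu],
$$
where $DT$ is the derivative with respect to the tuple of nodes. Let the code at level $\mu$ be $(\iota,\psi^1,\psi^2,\psi^4,\dots,\psi^\mu)$. Part 3 and the dimension bound follow. Part 1 holds because the nodes $\psi_v$ are Lipschitz.

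By (F2), $\|\nabla u^\mu\|_\infty\le C\mu^{1-p}$. Since $p>1$, summing gives $\|\nabla\psi^\mu\|_\infty\le C$ for all $\mu$.

Now let $\chi,u,u'\in\mathcal P_{2\mu}$ with $\|\nabla\chi\|_\infty\le C$. At a vertex $v$ with input vector $h$, the chain rule gives
$$
\begin{aligned}
D(\chi_v(h))[u]&=u_v(h)+\nabla\chi_v(h)\cdot Dh[u],\\
D^2(\chi_v(h))[u,u']&=\nabla u_v(h)\cdot Dh[u']+\nabla u'_v(h)\cdot Dh[u]\\
&\quad+\nabla^2\chi_v(h)(Dh[u],Dh[u'])+\nabla\chi_v(h)\cdot D^2h[u,u'].
\end{aligned}
$$
By (F2), $\|\nabla^2\chi\|_\infty\le C\mu$ and $\|\nabla u\|_\infty\le C\mu\|u\|_\infty$, and likewise for $u'$. Induction on the depth yields
$$
\|DT(\chi)[u]\|_\infty\le C\|u\|_\infty,\qquad \|D^2T(\chi)[u,u']\|_\infty\le C\mu\|u\|_\infty\|u'\|_\infty .
$$
Finally,
$$
g^{2\mu}-g^\mu-w^{\nu,\mu}=\int_0^1\big(DT(\psi^\mu+au^\mu)-DT(\psi^\nu)\big)[u^\mu]\,da .
$$
The two base points are within $C\nu^{-p}$ of each other. The segment joining them lies in $\mathcal P_{2\mu}$ and has bounded gradients. The integrand is therefore at most $C\mu\cdot\nu^{-p}\cdot\mu^{-p}$. ∎

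The second lemma constructs random inner functions that hide the subspace of a group. Put $M:=\lceil\log n\rceil$. For an integer $\lambda$, let
$$
\Lambda:=\{k\in\mathbb Z^K:\ |k|_\infty\le2\lambda,\ |k_1|\ge\lambda\},\qquad J:=|\Lambda|\asymp\lambda^K .
$$
Given a random map $\Phi_\eta:[0,1]^d\to\mathbb R^K$, define
$$
e_k^\eta:=e^{2\pi i\,k\cdot\Phi_\eta},\qquad A_\eta f:=\sum_{k\in\Lambda}\langle f,e_k^\eta\rangle e_k^\eta,\qquad \Sigma:=\mathbb EA_\eta .
$$
Since $\Lambda=-\Lambda$, the operator $A_\eta$ is real and positive semidefinite, with trace $J$. For an independent copy $\eta'$, define the overlap
$$O:=J^{-1}\operatorname{tr}(A_\eta A_{\eta'}).$$

**Lemma A.2.** *Let $n$ be large, let $\lambda\in[\lambda_{\rm amb},\lambda_1]$ be an integer, and let $1\le N\le n\wedge(\lambda/2)^{d-K}$. There is a random map $\Phi_\eta$ such that:*

1. *$\psi\circ\Phi_\eta\in\mathcal H$ for every node $\psi$.*
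2. *$\|A_\eta\|_{\rm op}\le2$.*
3. *$\log\mathbb Ee^{uO}\le Cu/N$ for $0\le u\le u_*:=\lambda^{K/p}M^{-3}$.*
4. *$\operatorname{tr}\Sigma^2\le CJ/N$, and $\Sigma$ has at least $cNJ$ eigenvalues of size at least $c/(NM^K)$.*

*Proof.* **Step 1: a random phase.** Let $\mu=\lfloor c_0(\lambda/M)^{1/p}\rfloor$ with $c_0$ small, and let $P=\mu^K$. Partition the torus $\mathbb T^K$ into $P$ cubes of side $1/\mu$. For cube $r$, let $\chi_r$ be a rescaled smooth bump that equals one on the cube and is supported on the cube and its neighbours.

Set $h=\sum_r\phi_r\chi_r$. The $\phi_r$ are independent, and each is a sum of $M$ independent uniform variables on $[-1/\lambda,1/\lambda]$. The derivatives of $h$ of order $j$ are $O(M\mu^j/\lambda)$. For small $c_0$, it follows that $h$ is a node and $\|\nabla h\|_\infty\le1/2$.

At every point $s$, some $\chi_r(s)$ equals one. Hence
$$
|\mathbb Ee^{2\pi ik_1h(s)}|\le(2\pi)^{-M}\le n^{-3/2}\qquad\text{for }|k_1|\ge\lambda. \tag{5}
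$$
The cubes can be split into $5^K$ classes so that the restrictions of $h$ to the cubes of one class are independent.

**Step 2: the map.** Write $x=(\xi,\zeta)$ with $\xi\in[0,1]^K$ and $\zeta\in[0,1]^{d-K}$. Let $\zeta'$ be the first $K$ coordinates of $\zeta$. With $\eta=(h,\theta)$, define
$$
\Phi_\eta(x)=\xi+\big(h(\xi+\beta\zeta')+\theta\cdot\zeta\big)(1,0,\dots,0).
$$
There are two cases.

- *Case I: $N\le P$.* Take $\theta=0$ and $\beta=(N/P)^{1/K}$.
- *Case II: $N>P$.* Take $\beta=1$. Choose real numbers $w_1,\dots,w_{d-K}\in[1,\lambda/2]$ with product $N$ and with $w_i\ge\mu$ for $i\le K$. Let the $\theta_i$ be uniform on $[0,w_i/\lambda]$, independent of each other and of $h$.

For $B\ge B_0$, a linear function of two variables with coefficients in $[-1,1]$ agrees with a node on $[-d-1,d+1]^2$. So $\xi_1+\theta\cdot\zeta$ has depth $\lceil\log_2d\rceil\ge2$, and $h(\xi+\beta\zeta')$ has depth 2. Adding them, applying $\psi$ and padding with identity nodes proves part 1.

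In the variable $s=\xi+\beta\zeta'\bmod1$, the pair $(s,\zeta)$ is uniform, and
$$
e_k^\eta=a_k^h(s)\,e^{2\pi i(k_1\theta\cdot\zeta-\beta k\cdot\zeta')},\qquad a_k^h(s):=e^{2\pi i(k\cdot s+k_1h(s))}.
$$
The map $s\mapsto s+h(s)(1,0,\dots,0)$ is a diffeomorphism of $\mathbb T^K$ with Jacobian at least $1/2$. Therefore
$$
\int_{\mathbb T^K}\Big|\sum_kc_ka_k^h\Big|^2\le2|c|^2\qquad\text{for all }c\in\mathbb C^\Lambda. \tag{6}
$$
Applying (6) for each fixed $\zeta$ proves part 2.

**Step 3: the overlap.** The inner products factor, so $O=J^{-1}\sum_kO_k$ with $O_k=\sum_{k'}|\alpha_{kk'}|^2\rho_{kk'}^2$. Here
$$
\alpha_{kk'}=\int a_k^h\,\overline{a_{k'}^{h'}},\qquad \rho_{kk'}^2=\prod_{i=1}^{d-K}\operatorname{sinc}^2\big(k_1\theta_i-k_1'\theta_i'-\beta(k_i-k_i')\big),
$$
where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and the term with $\beta$ is present only for $i\le K$. By Jensen's inequality, it suffices to prove part 3 for each $O_k$.

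Fix $k$ and condition on $h',\theta,\theta'$. Let $\alpha=(\alpha_{kk'})_{k'}$. The dual form of (6), together with (5), gives $|\alpha|^2\le2$ and $|\mathbb E_h\alpha|^2\le2n^{-3}$.

For $c\in\mathbb C^\Lambda$, put $f_c=\sum_{k'}c_{k'}a_{k'}^{h'}$. Then $\operatorname{Re}\langle\alpha-\mathbb E_h\alpha,c\rangle$ is a sum of centred terms, one per cube. The term of cube $r$ is bounded by $2P^{-1/2}(\int_r|f_c|^2)^{1/2}$. Apply Hoeffding's lemma within each class of cubes, Hölder's inequality across classes, and then (6). This gives
$$
\mathbb E_h\exp\big(\operatorname{Re}\langle\alpha-\mathbb E_h\alpha,c\rangle\big)\le\exp(C|c|^2/P).
$$
As in Hsu et al. (2012), use the identity $e^{|v|^2}=\mathbb E e^{\sqrt2\,G\cdot v}$, with $G$ standard Gaussian, to linearize the quadratic form. Since $\rho_{kk'}^2\le1$, we obtain for a small constant $c_1$
$$
\log\mathbb E_he^{uO_k}\le\frac{Cu}P\sum_{k'}\rho_{kk'}^2+4un^{-3},\qquad 0\le u\le c_1P. \tag{7}
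$$
Because $K/p<2$, we have $1\le u_*\le c_1P/(4M)$ for large $n$.

In Case I, $\sum_{k'}\rho_{kk'}^2\le C\beta^{-K}=CP/N$, and (7) proves part 3.

In Case II, $\sum_{k'}\rho_{kk'}^2\le C$. To see this, sum first over $k'_2,\dots,k'_K$, and then over $k_1'$, whose coefficient $1-\theta_1'$ is at least $1/2$. As $P\le n$, (7) gives $\mathbb Ee^{c_1PO_k}\le C$.

Moreover, $\int\operatorname{sinc}^2=1$ and $|k_1|\ge\lambda$ imply $\mathbb E_\theta\rho_{kk'}^2\le1/N$. Since $\alpha$ does not depend on $\theta$, it follows that $\mathbb EO_k\le2/N$. Applying the inequality $e^x\le1+2x+e^{4Mx-(4M-1)}$, valid for $x\ge0$, to $x=u_*O_k$ yields
$$
\mathbb Ee^{u_*O_k}\le1+4u_*/N+Cn^{-4}\le1+Cu_*/N .
$$
Convexity of the logarithmic moment generating function extends the bound to all $u\le u_*$.

**Step 4: the spectrum.** Part 3 and Jensen's inequality give $\operatorname{tr}\Sigma^2=J\,\mathbb EO\le CJ/N$.

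The partial derivatives of $e_k^\eta$ are $O(\lambda)$ in $\xi$. They are $O(\beta M\mu+\lambda\theta_i)$ in $\zeta_i$ for $i\le K$, and $O(\lambda\theta_i)$ for $i>K$. In both cases there is therefore a fixed product grid with $D\le CM^KNJ$ cells, on each of which every $e_k^\eta$ oscillates by at most $1/2$.

Let $\mathcal E$ be the space of functions that are constant on these cells. Then $\|\Pi_{\mathcal E}e_k^\eta\|^2\ge1/2$, so $\operatorname{tr}(\Pi_{\mathcal E}\Sigma)\ge J/2$. Hence the $D$ largest eigenvalues of $\Sigma$ sum to at least $J/2$, and those of size at least $J/(4D)$ sum to at least $J/4$. By the Cauchy–Schwarz inequality, their number is at least $(J/4)^2/\operatorname{tr}\Sigma^2\ge cNJ$. ∎

### A.3. Proof of Theorem 3.2

**Step 1: the true array satisfies (3).** Fix subspaces $S_1,\dots,S_L$ of dimension at most $D$, and a truncation level $\tau$. Let $k_S$ be the reproducing kernel of $S$, so that $\mathbb E\|k_S(X,\cdot)\|^2=\dim S$.

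Consider the arrays $t_\ell=[\Pi_{S_\ell}v]_\tau$ with $\|v\|\le\delta$. The map $a\mapsto y_i[a]_\tau$ is $B$-Lipschitz and vanishes at zero. Symmetrization and contraction, with Rademacher signs $\varsigma_i$, give
$$
\mathbb E\sup_t|U_n(t)-U_g(t)|\le C\delta\,\mathbb E\Big\|\frac1n\sum_i\varsigma_i\,k_{S_{z_i}}(x_i,\cdot)\Big\|\le C\delta\sqrt{D/n}.
$$

For $j\in\mathcal J_1$, apply (F1) with $x=LH_j$, variance bound $B^2\sigma_j^2$ and envelope $B\tau_j$. The deviation is at most
$$
C\big(\delta\sqrt{D_j/n}+\sigma_j\sqrt{H_j/m}+\tau_jH_j/m\big)\le C\delta\delta_j .
$$
A union bound over the $|\mathcal S_j|^L$ choices of subspaces leaves a failure probability of at most $1/(2n|\mathcal J|)$.

For the pooled tests, note that $\sum_j|\mathcal S_j|e^{-\kappa_j}\le1/2$. Counting finite sequences of members gives $|\mathcal V(2Q)|\le2e^{2Q}$. Apply (F1) with $S_\ell=V$ and $x=4Q$. The deviation is at most $C(\delta\delta_0+\delta_0^2)\le C\delta\delta_0$, simultaneously for all $V$, outside an event of probability $2n^{-2}$.

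Thus, for large $C_1$, the true array $g$ satisfies (3) with probability at least $1-C/n$. On this event $\hat g$ exists, and $\Delta=g-\hat g$ satisfies
$$
|U_\Delta(t)|\le2C_1\delta\delta_j\qquad\text{for all }t\in\mathcal T_j,\ j\in\{0\}\cup\mathcal J_1. \tag{8}
$$

**Step 2: a greedy decomposition.** Let $F=\bar f-\hat f$, and suppose $\|F\|\ge\delta$. Put $u=\delta F/\|F\|$, so that $|u|\le2B$.

Start from $V=V_0$ and write $v=u-\Pi_Vu$. While some $j\in\mathcal J$ and $S\in\mathcal S_j$ satisfy $\|\Pi_Sv\|^2>\delta^2\kappa_j/Q$, replace $V$ by $V+S$. Each step lowers $\|v\|^2$ by at least $\|\Pi_Sv\|^2$, and initially $\|v\|^2\le\delta^2$. The added costs therefore total at most $Q$. The procedure stops with $V\in\mathcal V(2Q)$, $v\perp V_0$, and
$$
\|\Pi_Sv\|\le\delta\sqrt{\kappa_j/Q}\qquad\text{for all }S\in\mathcal S_j,\ j\in\mathcal J. \tag{9}
$$

**Step 3: two cases.** Suppose first that $\|v\|\le\delta/2$. The pooled test $t=[\Pi_Vu]_{2B}$ satisfies $\|t-u\|\le\delta/2$. Hence $\langle t,F\rangle\ge\delta\|F\|/2$, and (8) gives $\|F\|\le4C_1\delta_0$.

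Otherwise, $\langle v,F\rangle=\|F\|\|v\|^2/\delta\ge\delta\|F\|/4$. By (4) and (9),
$$
\langle v,F\rangle\le\sum_{j\in\mathcal J_1}\frac1L\sum_\ell\langle\Pi_{S_{\ell j}}v,\Delta_\ell\rangle+\delta\sum_{j\in\mathcal J_2}b_j\sqrt{\kappa_j/Q}+\delta b_0 .
$$
We have $|a-[a]_\tau|\le a^2/\tau$ and $|\Delta_\ell|\le2B$. So truncating $\Pi_{S_{\ell j}}v$ at $\tau_j$ changes its inner product with $\Delta_\ell$ by at most $2B\sigma_j^2/\tau_j\le2B\delta\delta_j$. By (9), the truncated array belongs to $\mathcal T_j$. Then (8) gives $\langle v,F\rangle\le C\delta^2$, and so $\|F\|\le C\delta$.

On the exceptional event, $\|F\|\le2B$. Since $\delta^2\ge1/n$, the claim follows. ∎

### A.4. Proof of Theorem 3.4

We apply Theorem 3.2 with $\mathcal G=\mathcal H$. For $g,g'\in\mathcal H$, write $\Delta=g-g'$ and $\Delta^\mu=g^\mu-g'^\mu$. In this proof, $E^{\nu,\mu}$ denotes the sum of the two subspaces from Lemma A.1, and $w^{\nu,\mu}$ denotes the difference of the two functions. Let $\bar\mu$ be the dyadic number in $[n,2n)$. Then $\|\Delta-\Delta^{\bar\mu}\|\le b_0:=C/n$.

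Each family below consists of all the values that a given subspace takes as $(g,g')$ varies. A function is assigned the line that it spans. There are $O(\log n)$ families. So if a subspace is determined by the two codes at level $\mu\le\bar\mu$, we may take $H_j\asymp\mu^K\log n$. A family used only to form $V_0$ is placed in $\mathcal J_2$ with $b_j=0$.

In each part, $\lambda$ is the stated resolution rounded down to a dyadic number, and we verify that
$$
\sum_{j\in\mathcal J_2}b_j\sqrt{\kappa_j}\lesssim\lambda^{K/2-p}\sqrt{\log n}=\Gamma(\lambda)\sqrt{n\log n}. \tag{10}
$$
When $Q\ge n\Gamma(\lambda)\log n$, these terms contribute $O(\sqrt{\Gamma(\lambda)})$ to $\delta$.

**(a) The resolution $\lambda_{\rm pool}$, when it is at least one.** Take $\mathcal J_1=\emptyset$ and $V_0=\operatorname{span}\{\Delta_\ell^\lambda:\ell\le L\}$. Its cost is $O(L\lambda^K\log n)$, and $L\lambda^K\asymp n\Gamma(\lambda)$.

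The remaining terms are $\Delta^{2\mu}-\Delta^\mu$ for $\lambda\le\mu<\bar\mu$. They have $b_j\lesssim\mu^{-p}$ and $\kappa_j\lesssim\mu^K\log n$, so (10) holds because $p>K/2$. With $Q=Cn\Gamma(\lambda)\log n$, we get $R_{\rm pool}\lesssim\Gamma(\lambda_{\rm pool})\log n$.

**(b) The resolution $\lambda_{\rm amb}$.** Take $\mathcal J_1=\emptyset$. Let $V_0$ be the fixed space of piecewise polynomials of degree $q$ on $\lambda^d$ equal cubes. Its dimension is of order $\lambda^d\asymp n\Gamma(\lambda)$.

Since $p>1$, the chain rule shows that members of $\mathcal H$ have bounded $p$-Hölder norm. Hence $\|(I-\Pi_{V_0})\Delta\|\lesssim\lambda^{-p}$, and by Lemma A.1 also $\|(I-\Pi_{V_0})\Delta^\lambda\|\lesssim\lambda^{-p}$. Add this last function to the terms used in (a). Then (4) and (10) hold, and the same choice of $Q$ gives $R_{\rm pool}\lesssim\Gamma(\lambda_{\rm amb})\log n$.

**(c) The resolution $\lambda_{\rm lab}$.** Let $\omega$ be the smallest dyadic number that is at least $\lambda^{(1+1/p)/2}$, so that $\omega\le\lambda\le\omega^2$. For dyadic $\mu\in[\omega,\lambda)$, put $\nu(\mu)=\omega^2/\mu\le\omega$.

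List the subspaces $E^{\nu(\mu),\mu}$ in decreasing order of $\mu$, followed by $\operatorname{span}\Delta^\omega$. Let $S_j$ be the orthogonal complement of the sum of the first $j-1$ subspaces within the sum of the first $j$. These $S_j$ define the families in $\mathcal J_1$, and we take $V_0=\{0\}$.

The levels $\nu(\mu)$ increase along the list. So the $S_j$ corresponding to $\mu$ is determined by the codes at level $\nu(\mu)$, and it has dimension $O(\mu^K)$. The last $S_j$ has dimension at most one and is determined at level $\omega$. In all cases,
$$
\kappa_jH_j\lesssim\omega^{2K}\log^2n\asymp\lambda^{K+K/p}\log^2n .
$$
Since $\lambda\le\lambda_1$, we have $\lambda^K/n\le\Gamma(\lambda)$. Also $m\ge\lambda^{2p+K/p}$. Summing over the $O(\log n)$ families therefore gives
$$
\sum_{j\in\mathcal J_1}\delta_j\lesssim\sqrt{\Gamma(\lambda)}+\frac{\lambda^{K/2-p}\log^2n}{\sqrt Q}. \tag{11}
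$$

Let $\Pi=\sum_j\Pi_{S_j}$, the projection onto the sum of the listed subspaces. It fixes $\Delta^\omega$ and each $w^{\nu(\mu),\mu}$. Hence
$$
\Delta=\Pi\Delta+\sum_{\omega\le\mu<\bar\mu}r_\mu+(I-\Pi)(\Delta-\Delta^{\bar\mu}),\qquad r_\mu:=(I-\Pi)(\Delta^{2\mu}-\Delta^\mu).
$$
For $\mu<\lambda$, part 2 of Lemma A.1 gives $\|r_\mu\|\lesssim\mu^{1-p}\nu(\mu)^{-p}\lesssim\mu\lambda^{-p-1}$. For $\mu\ge\lambda$, part 1 gives $\|r_\mu\|\lesssim\mu^{-p}$.

The projection $\Pi$ is determined at level $\omega\le\mu$, so $r_\mu$ is determined at level $2\mu$. Then (10) follows from
$$
\sum_{\mu<\lambda}\mu^{1+K/2}\lambda^{-p-1}+\sum_{\mu\ge\lambda}\mu^{K/2-p}\lesssim\lambda^{K/2-p}.
$$
Taking $Q=n\Gamma(\lambda)\log^2n$ in (10) and (11) gives $R_{\rm lab}\lesssim\Gamma(\lambda_{\rm lab})\log^2n$.

Parts (a)–(c), together with $R_{\rm lab}\le R_{\rm pool}$, prove the theorem. ∎

*Proof of Remark 3.9.* Part 1 of Lemma A.1 and the codes require only $p\ge1$. Take $\mathcal J_1=\emptyset$, $V_0=\{0\}$ and $b_0\asymp\lambda_1^{-p}$. Use the terms $\Delta^1$ and $\Delta^{2\mu}-\Delta^\mu$ for $\mu<\lambda_1$. When $p\le K/2$, we have $\sum_jb_j\sqrt{\kappa_j}\lesssim\lambda_1^{K/2-p}\log^{3/2}n$. Taking $Q=\lambda_1^K$ gives $\delta^2\lesssim\Gamma(\lambda_1)\log^3n$. The lower bound is (F4). ∎

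### A.5. Proof of Theorem 3.5

**Step 1: parameters.** Let $\lambda=\lceil\lambda_{\rm pool}\vee\lambda_{\rm amb}\rceil$ for the bound on $R_{\rm pool}$, and let $\lambda=\lceil\lambda_{\rm lab}\vee\lambda_{\rm amb}\rceil$ for the bound on $R_{\rm lab}$. Put
$$
N_0=\sqrt n\,\lambda^{-p-K/2}=(\lambda_1/\lambda)^{p+K/2},\qquad N=N_0M^{-2K-1},\qquad a^2=\lambda^{-2p}M^{-4K-3}.
$$
If $N<1$, then $\Gamma(\lambda)\le M^{2K+1}\Gamma(\lambda_1)$, and (F4) proves the claim.

Assume therefore that $N\ge1$, so that $\lambda<\lambda_1$. Since $\lambda\ge\lambda_{\rm amb}$, we have $N_0\le\lambda^{d-K}$. Since $\lambda\ge\lambda_{\rm pool}$, we have $N_0\le L$. Thus Lemma A.2 applies for large $n$, and
$$
L\ge NM^{2K+1},\qquad \frac{na^2}N=\frac{N\lambda^K}M,\qquad \frac{a^2}{NM^{2K}}=\frac{\Gamma(\lambda)}{M^{4K+2}}. \tag{12}
$$
In the labelled case, $\lambda_{\rm lab}\le\lambda<\lambda_1$ also implies $m\le\lambda^{2p+K/p}$.

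**Step 2: the prior.** Let $W$ be real Gaussian white noise on $[0,1]^d$, independent of $\eta$. With $\sigma^2=a^2/J$, define
$$
g_\eta:=\sigma A_\eta W=\psi_\eta\circ\Phi_\eta,\qquad \psi_\eta(t):=\sigma\sum_{k\in\Lambda}\langle W,e_k^\eta\rangle e^{2\pi ik\cdot t}.
$$
Given $\eta$, each $\psi_\eta(t)$ is a centred real Gaussian variable with variance at most $2a^2$. By (F2), $\|\psi_\eta\|_\infty$ is at most twice its maximum over a grid of $O(\lambda^K)$ points. Hence $\|\psi_\eta\|_\infty\le Ca\sqrt M$ with probability at least $1-n^{-10}$.

On this event, (F2) shows that $\psi_\eta$ is a node bounded by one, so $g_\eta\in\mathcal H$. Let $\tilde g_\eta$ equal $g_\eta$ on this event and zero otherwise.

Draw $W$ once, and draw $\eta_1,\dots,\eta_L$ independently. Set $g_\ell=\tilde g_{\eta_\ell}$, and let $Y\in\{-1,1\}$ have conditional mean $g_Z(X)$. Put $F:=\sigma\Sigma W=\mathbb E(g_\eta\mid W)$.

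The $g_{\eta_\ell}$ are conditionally independent given $W$, and $\mathbb E\|g_\eta\|^4\le Ca^4$. Together with part 4 of Lemma A.2, this gives
$$
\mathbb E\|\bar f-F\|^2\le Ca^2(L^{-1}+n^{-5})\le Ca^2/L,\qquad \mathbb E\|F\|^2=\sigma^2\operatorname{tr}\Sigma^2\le Ca^2/N. \tag{13}
$$

**Step 3: information without labels.** Let $\mathbb Q$ be the law under which the responses are independent fair signs. The mutual information between $W$ and the data is at most the expected Kullback–Leibler divergence from $\mathbb Q$.

Given the functions $g_\ell$, each pair $(x_i,y_i)$ has chi-square divergence $\|\bar f\|^2$ from $\mathbb Q$. By (13), the information in the pairs is at most $n\mathbb E\|\bar f\|^2\le Cna^2/N$.

**Step 4: information with labels.** Given $W$ and the labels, the groups are independent. A group of size $m_\ell$ has likelihood ratio $\mathbb E_\eta\prod_i(1+y_i\tilde g_\eta(x_i))$ with respect to $\mathbb Q$. The second moment of this ratio is $\mathbb E_{\eta,\eta'}(1+\langle\tilde g_\eta,\tilde g_{\eta'}\rangle)^{m_\ell}$.

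The divergence is at most the logarithm of the second moment. By Jensen's inequality, its average over $W$ is at most
$$
\log\big(\mathbb E_{\eta,\eta',W}\,e^{m_\ell\langle g_\eta,g_{\eta'}\rangle}+2n^{-10}\big). \tag{14}
$$

Suppose that $m_\ell\le m_*:=u_*/(2a^2)$. Then $m_\ell\sigma^2\le1/16$ for large $n$. The exponent in (14) equals $\langle W,SW\rangle$, where $S$ is the symmetric part of $m_\ell\sigma^2A_\eta A_{\eta'}$. Part 2 of Lemma A.2 gives $\|S\|_{\rm op}\le1/4$ and $\operatorname{tr}S^2\le4m_\ell^2\sigma^4JO$. Therefore
$$
\mathbb E_We^{\langle W,SW\rangle}=\det(I-2S)^{-1/2}\le e^{\operatorname{tr}S+2\operatorname{tr}S^2}\le e^{2m_\ell a^2O}.
$$
By part 3 of Lemma A.2, (14) is at most $Cm_\ell a^2/N+2n^{-10}$.

A group with $m_\ell>m_*$ contributes at most $n\log2$. The bound $m\le\lambda^{2p+K/p}$ gives $m_*\ge6m$, and $m_*$ grows as a power of $n$. The Chernoff bound gives $\mathbb P(m_\ell>m_*)\le2^{-m_*}$, so such groups contribute $o(1)$ in total. Summing over groups, the information in the labelled sample is at most $Cna^2/N+1$.

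**Step 5: conclusion.** By (12), in either case the information is at most $CN\lambda^K/M+1$. For large $n$, this is below $D_*:=\lceil cNJ\rceil$, the number of eigenvalues provided by part 4 of Lemma A.2.

Along the corresponding eigenvectors, the coordinates of $F$ are independent Gaussian variables with standard deviation at least $c\sigma/(NM^K)$. By (F3), every estimator satisfies
$$
\mathbb E\|\hat f-F\|^2\ge\frac{c\,\sigma^2D_*}{N^2M^{2K}}\ge\frac{c\,a^2}{NM^{2K}} .
$$
By (12) and (13), $\mathbb E\|\bar f-F\|^2$ is smaller than the right side by a factor of order $M$. Hence
$$
\mathbb E\|\hat f-\bar f\|^2\ge\tfrac12\mathbb E\|\hat f-F\|^2-\mathbb E\|\bar f-F\|^2\ge\frac{c\,\Gamma(\lambda)}{M^{4K+2}} .
$$
The prior is supported on the model, so this Bayes risk bounds the minimax risk from below. ∎
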